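# Root-$N$ Estimation of Rational Inattention Models with Unknown Tastes, Correct Beliefs, and a Smooth Observed State

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies rational inattention–additive random utility models in which the taste distribution and the common unit cost of information are unknown. Decision makers hold correct beliefs about a state that the Econometrician observes. The state, the known covariates, and tastes are independent. When the state has a light-tailed analytic density with a Gaussian lower bound, we construct exact moment conditions that hold for every taste distribution and any number of alternatives. If tastes have full support and are nowhere locally flat, these conditions yield a $\sqrt N$-consistent, asymptotically normal estimator of the payoff coefficients and the information cost. Prices and other known covariates need a smooth density only on an arbitrarily small ball. The prior is estimated nonparametrically, and the decision maker's problem is never solved. Finite state spaces behave differently. In binary choice, taste-free moment conditions then exist if and only if the price range is at least as wide as the payoff interval on which information is acquired. Below this threshold, the semiparametric information is zero.

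## 1. Introduction

A rationally inattentive decision maker (DM) learns only as much about her options as is worth the cost (Sims, 2003; Matějka and McKay, 2015). A weak response of choices to an attribute can therefore mean either that the attribute matters little or that it is costly to learn about. Separating these explanations is a main reason to estimate such models.

In the calibrated experiment of Zhu (2026), perfect-information logit fits about as well as the rational inattention–additive random utility model (RI–ARUM), yet its coefficients on uncertain travel time are about half their true size. The RI–ARUM recovers them, but its likelihood is supplied with the true taste distribution, prior, and information cost. This paper asks whether the parametric rate survives when none of the three is supplied.

In our model, the DM knows prices, other covariates, and a private taste vector. She can learn about an independent state at a Shannon cost common to the population. Her beliefs are correct. The Econometrician observes choices, covariates, and the state, but not tastes. The conditional choice probabilities (CCPs) are thus mixtures of logits with endogenous intercepts, some of them infinite. Recovering the mixing density is a supersmooth deconvolution problem, for which logarithmic rates are typical (Fan, 1991).

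Existing estimators restrict private tastes or exclude them. Brown and Jeon (2024) use distributions that give closed-form CCPs. Liao (2024) and Zhu (2026) take the taste distribution as known, and the latter leaves estimation of the prior for future work. Kristensen and Zhu (2026) study nonparametric identification under richer heterogeneity than ours, whereas our question concerns the rate of estimation. The closest semiparametric estimator is that of Wang (2026). In his model, the unobserved shock is the object of learning, and there is no privately known taste. He uses a shifter that makes information arbitrarily cheap, proves consistency of a sieve estimator, and conducts inference by test inversion.

Our main result, Theorem 4.1, gives a $\sqrt N$-asymptotically normal estimator of all payoff coefficients and the information cost. It requires three distributional conditions:

- The state has a light-tailed analytic density with a Gaussian lower bound.
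- The known covariates have a smooth positive density on some ball, however small.
- The taste distribution has full support and is nowhere locally flat.

None of these distributions is known to the Econometrician.

To obtain this result, we eliminate tastes instead of estimating their distribution. Any rapidly decaying function of the endogenous intercepts that is holomorphic on a certain complex tube is an exact linear functional of the DM's choice probabilities. We use her first-order conditions to find functions in this class whose price derivatives are also in the class. Comparing the two functionals gives a restriction that holds for each taste vector separately.

This is an instance of functional differencing (Bonhomme, 2012), carried out in a single cross section. Removing noise by analytic continuation goes back at least to Stefanski (1989). We also use integration by parts as in Powell, Stock, and Stoker (1989), inverse-density weights as in Lewbel (2000), and a continuum of moments as in Carrasco and Florens (2000). The new steps are the construction of the derivative pairs and the proof that the resulting moments have full rank.

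Finally, Theorem 5.1 shows that the result fails for discrete states. With two alternatives and finitely many states, no taste-free moment exists when the price range is narrower than an explicit attention interval, and no regular $\sqrt N$-consistent estimator exists either. This finding is in the spirit of Chamberlain (1986, 2010).

Section 2 sets out the model, Section 3 constructs the estimator, and Section 4 gives its asymptotic theory. Section 5 treats finite state spaces, and Section 6 concludes. The longer proofs are in the appendices.

## 2. The Semiparametric RI–ARUM

The choice set is $\mathcal J=\{0,\ldots,J\}$ with $J\ge1$, and alternative $0$ has payoff zero. The inside payoffs are $V_0+V_1\in\mathbb R^J$, where
$$
V_0=X_0+\beta W_0+\varepsilon_0,\qquad V_1=\gamma X_1+\delta W_1 .
$$
Here $X_0\in\mathbb R^J$ is minus the price vector, so payoffs are in money. The vector $X_1\in\mathbb R^J$ is an uncertain attribute, signed so that the scalar $\gamma$ is positive. The vectors $W_0$ and $W_1$, either of which may be absent, collect the remaining covariates. The matrices $\beta$ and $\delta$ are unrestricted.

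Write $Z_0=(X_0,W_0)\in\mathbb R^{d_0}$ and $Z_1=(X_1,W_1)\in\mathbb R^{d_1}$. The DM knows $V_0$ and pays $\lambda>0$ per unit of Shannon information about the state $Z_1$. As in the calibrated experiment of Zhu (2026), $V_1$ contains no latent shock.

We parameterize the model by
$$
\theta=(t,\mu,A,B):=(\gamma/\lambda,\ 1/\lambda,\ \beta/\lambda,\ \delta/\gamma),
$$
and let $F$ be the law of $\varepsilon:=\varepsilon_0/\lambda$. The scaled payoffs are
$$
s:=V_0/\lambda=\mu X_0+AW_0+\varepsilon,\qquad y:=V_1/\lambda=t(X_1+BW_1).
$$
Payoff and intercept vectors are given a zeroth component equal to zero. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Assumption 2.1.** *The vectors $Z_0$, $Z_1$, and $\varepsilon_0$ are mutually independent, and the DM's prior is the law of $Z_1$. The Econometrician has an i.i.d. sample of $(Y,Z_0,Z_1)$, where $Y$ is the choice. The true value $\theta_0$ is interior to a compact set $\Theta$ on which $t>0$ and $\mu>0$.*

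**Assumption 2.2.**

*(i) On a given open ball $\mathcal B\subset\mathbb R^{d_0}$, the law of $Z_0$ has a positive density $f_0$ of class $C^{d_0+1}$.*

*(ii) The state has a density $f_1(z)\ge ce^{-C|z|^2}$. This density extends holomorphically to a strip $|\operatorname{Im}z|<\eta_0$, on which $|f_1(z)|\le C_ke^{-k|\operatorname{Re}z|}$ for every $k$.*

Part (ii) holds for any nondegenerate normal vector, and for its sum with any independent bounded vector. Neither the densities nor $\eta_0$ need be known.

**Assumption 2.3.** *The distribution $F$ has full support. For no $v\ne0$ does the distributional derivative $v'\nabla F$ vanish on a nonempty open set.*

Every real-analytic density satisfies Assumption 2.3. The assumption requires neither a density nor any moments.

By Matějka and McKay (2015) and Caplin, Dean, and Leahy (2019), the DM's unconditional choice probabilities $p^*(s)$ maximize $\mathbb E\ln\sum_{j\in\mathcal J}p_je^{s_j+y_j}$ over the simplex $\Delta$, and her CCPs are
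$$
P_j(s,y)=\frac{p_j^*(s)e^{s_j+y_j}}{\sum_{k\in\mathcal J}p_k^*(s)e^{s_k+y_k}}. \tag{1}
$$
The objective is strictly concave, so $p^*$ is unique and continuous in $(s,\theta)$. It may lie on the boundary of $\Delta$. We use only the observed outside CCP,
$$
\Phi(z):=\Pr(Y=0\mid Z=z)=\int P_0\bigl(\mu_0x_0+A_0w_0+\varepsilon,\ t_0(x_1+B_0w_1)\bigr)\,dF(\varepsilon).
$$

Although $p^*$ has no closed form, known payoffs are an explicit function of the logit intercepts $a\in\mathbb R^J$. Let $\Lambda_j(a)=e^{a_j}/\sum_{k\in\mathcal J}e^{a_k}$, and define
$$
H(a):=\mathbb E\ln\sum_{k\in\mathcal J}e^{a_k+y_k},\qquad p:=\nabla H,\qquad p_0:=1-\sum_{j=1}^Jp_j,
$$
$$
S_j(a):=a_j-\ln\frac{p_j(a)}{p_0(a)},\qquad \Xi:=\operatorname{diag}(p)-pp',\qquad \Sigma:=\Xi-\nabla^2H,\qquad D:=\det\Sigma .
$$
These objects depend on $(t,B)$ and $f_1$. Let $\ell(a):=J!\prod_{k\in\mathcal J}\Lambda_k(a)$ be the multivariate logistic density.

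**Lemma 2.1.** *Suppose Assumption 2.2(ii) holds.*

*(i) The map $S$ is a diffeomorphism from $\mathbb R^J$ onto the open set $\mathcal O$ of payoffs $s$ at which $p^*(s)$ is interior. Its Jacobian is $\nabla S=\Xi^{-1}\Sigma$, and $P_j(S(a),y)=\Lambda_j(a+y)$.*

*(ii) As a function of $q=\Lambda(a)$, the map $S$ extends to the closed simplex, smoothly in $(q,\theta)$ and with nonsingular Jacobian. In particular, $\det\nabla S/\ell$ is a smooth positive function of $(q,\theta)$ on $\Delta\times\Theta$.*

The parameterization of $\mathcal O$ in part (i) is due to Kristensen and Zhu (2026, Theorem 2.1). Appendix A proves both parts.

## 3. Estimation

We first derive population moment conditions that do not involve $F$. We then replace the unknown covariate densities by estimates.

### 3.1 Exact moment conditions

For $\eta\ge0$, define the tube
$$
\mathcal T_\eta:=\{a\in\mathbb C^J:\ |\operatorname{Im}a_j-\operatorname{Im}a_k|<\pi+\eta\ \text{ for all }j,k\in\mathcal J\}.
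$$
Let $\mathcal G$ consist of the real functions on $\mathbb R^J$ that extend holomorphically to some $\mathcal T_\eta$ with $\eta>0$, and are bounded there by $Ce^{-c|\operatorname{Re}a|^4}$. For $g\in\mathcal G$, set
$$
\bar g(s):=g(S^{-1}(s))\ \text{ for }s\in\mathcal O,\qquad \bar g(s):=0\ \text{ otherwise}.
$$

Write $\mathcal Fg(\omega)=\int e^{-i\omega'a}g(a)\,da$. The characteristic function of $\ell$ is $\Psi(\omega)=\prod_{j\in\mathcal J}\Gamma(1+i\omega_j)$, where $\omega_0:=-\sum_{j\ge1}\omega_j$. Define
$$
k_g:=\mathcal F^{-1}\bigl[\mathcal Fg(\omega)/\Psi(-\omega)\bigr],\qquad \rho_g(y):=\partial_{y_1}\cdots\partial_{y_J}\bigl[k_g(-y)\bigr].
$$

**Lemma 3.1.** *Under Assumption 2.2(ii), for every $g\in\mathcal G$ the function $\rho_g$ is well defined, satisfies $|\rho_g(y)|\le Ce^{-c|y|^4}$, and obeys*
$$
\int\rho_g(y)P_0(s,y)\,dy=\bar g(s)\qquad\text{for every }s\in\mathbb R^J. \tag{2}
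$$

Thus the average of $\bar g(s)$ over tastes is a weighted average of observed choices. We want the same to be true of its gradient. On $\mathcal O$, this gradient is $\Xi\Sigma^{-1}\nabla g$, which may have poles in the tube. A factor $D^2$ removes them.

Fix $\sigma>0$. For $\omega\in[0,1]^J$, let $h_\omega(a):=\exp(\omega'a-\sigma\sum_ja_j^4)$ and
$$
g_\omega:=D^2h_\omega,\qquad g_\omega^\flat:=\Xi\,\operatorname{adj}(\Sigma)\,\bigl(2h_\omega\nabla D+D\nabla h_\omega\bigr), \tag{3}
$$
where $\operatorname{adj}$ denotes the adjugate.

**Lemma 3.2.** *Under Assumption 2.2(ii), $g_\omega$ and the components of $g_\omega^\flat$ belong to $\mathcal G$. Moreover, $\bar g_\omega$ is continuously differentiable on all of $\mathbb R^J$, with $\nabla\bar g_\omega=\bar g_\omega^\flat$.*

The reason is that $H$ is holomorphic on $\mathcal T_0$, and an analytic state density extends it slightly farther. The coefficients in (3) are polynomials in derivatives of $H$, so they inherit this property. Appendix B proves both lemmas.

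Now fix $b\in C_c^\infty(\mathcal B)$ that is positive on a ball $\mathcal B_0$, and set $b_\xi(z_0):=b(z_0)e^{\xi'z_0}$. Fix also a smooth, compactly supported probability density $\chi(w_1)$, with $\chi=1$ if $W_1$ is absent. Put
$$
\mathcal Wg(z_1):=t^J\rho_g\bigl(t(x_1+Bw_1)\bigr)\chi(w_1).
$$
For $\tau=(\xi,\omega)\in[0,1]^{d_0+J}$, define
$$
K_\tau(z;\theta):=
\begin{pmatrix}
\nabla b_\xi(z_0)\,\mathcal Wg_\omega(z_1)+b_\xi(z_0)\,(\mu I_J,\ A)'\,\mathcal Wg_\omega^\flat(z_1)\\[2pt]
b_\xi(z_0)\bigl[h_\omega(x_1)\nabla\chi(w_1)-\chi(w_1)B'\nabla h_\omega(x_1)\bigr]
\end{pmatrix}
$$
and
$$
M_\tau(\theta):=\int K_\tau(z;\theta)\Phi(z)\,dz
=\mathbb E\left[\frac{\mathbf 1\{Y=0\}K_\tau(Z;\theta)}{f_0(Z_0)f_1(Z_1)}\right].
$$
The ratio is set to zero outside the support of $b$. It is bounded, by Lemma 3.1 and Assumption 2.2. We regard $M(\theta)$ as a vector-valued element of $L^2([0,1]^{d_0+J})$, with norm $\|\cdot\|$.

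**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, $M(\theta_0)=0$ for every taste distribution $F$.*

*Proof.* Let $\mathcal R_g(z_0):=\int\mathcal Wg(z_1)\Phi(z)\,dz_1$. At $\theta_0$, Equation (2) gives
$$
\mathcal R_g(z_0)=\mathbb E\,\bar g(\mu_0x_0+A_0w_0+\varepsilon).
$$
Lemma 3.2 then gives $\nabla\mathcal R_{g_\omega}=(\mu_0I_J,A_0)'\mathcal R_{g_\omega^\flat}$. The first block of $M_\tau(\theta_0)$ is therefore $\int\nabla(b_\xi\mathcal R_{g_\omega})\,dz_0=0$.

For the second block, integrate by parts and use $\nabla_{w_1}\Phi=B_0'\nabla_{x_1}\Phi$. At any $\theta$, this block equals
$$
\int b_\xi(z_0)h_\omega(x_1)\chi(w_1)\,(B-B_0)'\nabla_{x_1}\Phi(z)\,dz, \tag{4}
$$
which vanishes at $B_0$. ∎

### 3.2 Feasible estimator

Split the sample into halves $I_1$ and $I_2$ of size $n=N/2$. From $I_1$, form two kernel density estimates:

- For $\hat f_0$, use a smooth, compactly supported kernel of order $d_0+1$ and bandwidth $N^{-1/(2d_0+1)}$.
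- For $\hat f_1$, use bandwidth $(\ln N)^{-2}$ and a flat-top kernel (Politis and Romano, 1999). Its Fourier transform is smooth, even, compactly supported, and equal to one near zero.

Let $\hat K$ be $K$ with $H$ computed from $\hat f_1$, and define
$$
\hat M_\tau(\theta):=\frac1n\sum_{i\in I_2}
\frac{\mathbf 1\{Y_i=0,\ |Z_{1,i}|\le(\ln N)^{1/3}\}\,\hat K_\tau(Z_i;\theta)}{\hat f_0(Z_{0,i})\hat f_1(Z_{1,i})}.
$$
The estimator has two steps:

1. Among the $\theta\in\Theta$ with $\|\hat M(\theta)\|\le N^{-1/3}$, let $\tilde\theta_N$ be one with the largest $t$.
2. Let $\hat\theta_N$ minimize $\|\hat M(\theta)\|$ over the $\theta\in\Theta$ with $|\theta-\tilde\theta_N|\le N^{-1/4}$.

Both steps are well defined with probability approaching one. They require integrals of logit formulas and a Fourier inversion, but no evaluation of $p^*$.

## 4. Asymptotic Theory

Moments that are valid for every $F$ could be uninformative about $\theta$. We rule this out before deriving the limit distribution.

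### 4.1 Identification and rank

**Proposition 4.1.** *Under Assumptions 2.1–2.3:*

*(i) if $M(\theta)=0$ and $t\ge t_0$, then $\theta=\theta_0$;*

*(ii) the derivative $\dot M:=\partial_\theta M(\theta_0)$ is injective.*

We do not exclude roots with $t<t_0$, which is why the first step selects the largest $t$. Part (i) nevertheless implies point identification. Two observationally equivalent structures satisfying the assumptions share the function $M$, and we may treat the one with the smaller $t$ as the truth.

The difficult parameter is $t$, because a larger $t$ can always be offset by additional noise in the intercepts. The moments, however, force the implied intercept density to move with prices according to a transport equation. A small price change carries DMs near the boundary of $\mathcal O$ into its interior. The implied density must therefore have tails no heavier than those of $\ell$. Overstating $t$ produces heavier tails, even to first order. Appendix C.1 gives the proof.

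### 4.2 Asymptotic normality

**Theorem 4.1.** *Under Assumptions 2.1–2.3,*
$$
\sqrt N(\hat\theta_N-\theta_0)\xrightarrow{d}\mathcal N(0,\Omega),
$$
*where $\Omega$, given in Equation (C.5), is finite and positive definite.*

By the delta method, the implied estimator of $(\lambda,\beta,\gamma,\delta)$ is also $\sqrt N$-asymptotically normal. The matrix $\Omega$ includes the effect of estimating the prior. Since the limit law is continuous, subsampling gives pointwise valid confidence intervals (Politis and Romano, 1994). Appendix C.2 proves the theorem.

## 5. Finite State Spaces

Consider binary choice without $W_0$ or $W_1$, and let $X_1$ take $m\ge2$ values. The DM acquires information exactly when $V_0\in(v_L,v_H)$, where
$$
v_L=-\lambda\ln\mathbb Ee^{V_1/\lambda},\qquad v_H=\lambda\ln\mathbb Ee^{-V_1/\lambda}.
$$
This follows by differentiating her objective at the endpoints of the simplex (Kristensen and Zhu, 2026).

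Call a square-integrable function $\psi$ a *taste-free moment* if $\mathbb E[\psi(X_0,X_1)\mathbf 1\{Y=1\}]=0$ for every taste distribution. The function may depend on the parameters and on the covariate distribution.

**Theorem 5.1.** *In this model, let Assumption 2.1 hold. Suppose $X_0$ is supported on an interval of length $\bar x$, where its density is bounded and bounded away from zero.*

*(i) A nonzero taste-free moment exists if and only if $\bar x\ge v_H-v_L$.*

*(ii) If $\bar x<v_H-v_L$ and $\varepsilon_0$ has an unknown positive density, then the semiparametric information for $(\gamma,\lambda)$ is zero. This holds even if the covariate distribution, and hence the prior, is known.*

Zero information means that every direction in $(\gamma,\lambda)$ belongs to smooth parametric submodels with arbitrarily small Fisher information. It rules out regular $\sqrt N$-consistent estimators of either parameter (Chamberlain, 1986, Theorem 2).

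The threshold depends on the prior only through $v_H-v_L$. With a narrow price range, therefore, no finite refinement of the state space restores positive information. Appendix D proves the theorem by continuing the CCPs analytically in the known payoff until each state produces a separate pole.

## 6. Conclusion

Under Assumptions 2.1–2.3, preferences and the cost of information can be estimated at the parametric rate without specifying the taste distribution. Local price variation suffices, and the prior can be estimated from the same sample. With finitely many states and two alternatives, sufficiently local price variation instead gives zero information.

The positive result uses correct beliefs, a common information cost, and a state fully observed by the Econometrician. It does not cover a latent shock in $V_1$. We have also not optimized the test functions, so the estimator is not claimed to be efficient, and its finite-sample performance remains to be studied.

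## Appendix A. Proof of Lemma 2.1

**Part (i).** An interior vector $p$ is optimal at $s$ if and only if $p_j=\mathbb E\Lambda_j(a+y)$ for all $j$, where $a_j=s_j+\ln(p_j/p_0)$. This says that $p=p(a)$ and $s=S(a)$. Hence $\mathcal O=S(\mathbb R^J)$, and (1) reduces to $\Lambda_j(a+y)$. Uniqueness of $p^*$ makes $S$ injective.

The Jacobian of $p\mapsto(\ln(p_j/p_0))_j$ is $\Xi^{-1}$, so
$$
\nabla S=I_J-\Xi^{-1}\nabla^2H=\Xi^{-1}\Sigma .
$$
The matrix $\Sigma$ is the covariance of the inside components of $\Lambda(a+y)$. It is positive definite because $y$ has a density. The inverse function theorem completes the argument.

**Part (ii).** Let $r_j=e^{y_j}$ and $m_j(q)=\mathbb E[r_j/(q'r)]$ for $j\in\mathcal J$. Then $p_j=q_jm_j$ and $S_j=\ln(m_0/m_j)$. Since $q'r\ge\min_kr_k$ and $Z_1$ has all exponential moments, each $m_j$ is positive and smooth on $\Delta\times\Theta$.

Suppose the derivative of $S$ vanishes in a direction $v$ with $\sum_{j\in\mathcal J}v_j=0$. Put $\varrho=v'r/q'r$. Then $\mathbb E[r_j\varrho/(q'r)]=\alpha m_j$ for all $j$ and some $\alpha\in\mathbb R$. Summing against $q$ gives $\mathbb E\varrho=\alpha$, and summing against $v$ gives $\mathbb E\varrho^2=\alpha^2$. Thus $(v-\alpha q)'r=0$ almost surely, so $v=\alpha q$. Summing the components gives $\alpha=0$, and hence $v=0$.

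The last assertion follows from $\det(\partial q/\partial a)=\prod_{k\in\mathcal J}q_k$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 3.1

Suppose $|g(a)|\le G e^{-c|\operatorname{Re}a|^4}$ on $\mathcal T_\eta$, with $0<\eta\le1$. Let $\mathcal C$ be the upward-oriented contour formed by the rays $\arg\zeta=\pm(\pi/2+\eta/4)$, $|\zeta|\ge1$, joined by the unit arc through $1$. Define
$$
k(a):=\int_{\mathcal C^{J+1}}g\bigl((a_j+\ln\zeta_j-\ln\zeta_0)_{j=1}^J\bigr)\prod_{j\in\mathcal J}\frac{e^{\zeta_j}\,d\zeta_j}{2\pi i\,\zeta_j},\qquad a\in\mathbb R^J .
$$

The polydisc of radius $\eta/8$ about the argument of $g$ lies in $\mathcal T_\eta$. On this polydisc,
$$
|g|\le CG\exp\Bigl(-c|a|^4/8+C\sum_j\ln^4|\zeta_j|\Bigr).
$$
On the rays, $|e^\zeta|\le e^{-\eta|\zeta|/5}$. Apply Cauchy's estimates and substitute $u=\eta|\zeta|$. For any derivative $\partial^l$ of fixed order $l\ge0$, we obtain
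$$
|\partial^lk(a)|\le C\,G\,e^{C\ln^4(2/\eta)}\,e^{-c|a|^4/8}, \tag{B.1}
$$
with $C$ independent of $G$ and $\eta$.

Translating $g$ by a vector $v\in\mathcal T_\eta$ multiplies its Fourier transform by $e^{i\omega'v}$. Hankel's formula,
$$
\frac1{2\pi i}\int_{\mathcal C}e^\zeta\zeta^{-z}\,d\zeta=\frac1{\Gamma(z)},
$$
therefore gives $\mathcal Fk=\mathcal Fg/\prod_{j\in\mathcal J}\Gamma(1-i\omega_j)$. Thus $k=k_g$. If $L$ has density $\ell$, it follows that
$$
\mathbb E\,k_g(a-L)=g(a). \tag{B.2}
$$

Differentiating (1) gives
$$
\partial_{y_1}\cdots\partial_{y_J}P_0=(-1)^JJ!\prod_{j\in\mathcal J}P_j .
$$
This equals $(-1)^J\ell(a+y)$ when $s=S(a)$, and zero when $s\notin\mathcal O$. After integration by parts, the left side of (2) is $\int k_g(-y)\ell(a+y)\,dy=g(a)$ in the first case and zero in the second. ∎

### B.2 Proof of Lemma 3.2

We prove a bound that also applies to estimated priors. For $f$ holomorphic on the strip $|\operatorname{Im}z|<\eta\le1$, let
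$$
\|f\|_\eta:=\sup_{|\operatorname{Im}z|<\eta}(1+|\operatorname{Re}z|)^{d_1+3}|f(z)|.
$$
Let $H_f$ be $H$ computed from $f$, which may be signed. We claim that, if $\|f\|_\eta<\infty$, then $H_f$ extends to $\mathcal T_{c\eta}$, is continuously differentiable in $\theta$, and satisfies there
$$
|\partial_a^lH_f|+|\partial_\theta\partial_a^lH_f|\le C\eta^{-5}\|f\|_\eta(1+|\operatorname{Re}a|),\qquad l\le3. \tag{B.3}
$$
The constants depend only on $\Theta$ and the dimensions.

The density of $y$ induced by $f$ is
$$
f_\theta(y)=t^{-J}\int f(y/t-Bw,\,w)\,dw .
$$
For $\eta'$ a sufficiently small fixed multiple of $\eta$, it is holomorphic where $\max_j|\operatorname{Im}y_j|<3\eta'$. On that set, Cauchy's estimates give
$$
|f_\theta|+|\partial_\theta f_\theta|\le C\eta^{-1}\|f\|_\eta(1+|\operatorname{Re}y|)^{-J-2}.
$$

For $a\in\mathcal T_0$ and real $y$, the numbers $e^{a_k+y_k}$ lie in a sector of angle less than $\pi$ that contains $1$. Hence
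$$
(a,v)\mapsto\int\ln\Bigl(\sum_{k\in\mathcal J}e^{a_k+y_k}\Bigr)f_\theta(y-v)\,dy
$$
is holomorphic for $a\in\mathcal T_0$ and $\max_j|\operatorname{Im}v_j|<3\eta'$. For real $v$, it equals $H_f(a+v)$. Its gradients in $a$ and $v$ therefore agree throughout this convex domain. It thus depends only on $a+v$ and extends $H_f$.

Every point of $\mathcal T_{\eta'}$ can be written as $a+v$ with $|v_j|\le2\eta'$ and with the sector angle at most $\pi-\eta'$. To do so, shrink the imaginary part by the factor $(\pi-\eta')/(\pi+\eta')$. The sum inside the logarithm then has modulus at least $\sin(\eta'/2)$. The logarithm is consequently bounded by $C\eta^{-1}(1+|\operatorname{Re}a|+|y|)$. Integrating, and applying Cauchy's estimates on $\mathcal T_{\eta'/2}$, proves (B.3).

Equations (3) and (B.3) show that $g_\omega$ and $g_\omega^\flat$ have components in $\mathcal G$. Together with (B.1), they also show that $K$ is continuously differentiable in $\theta$, with
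$$
|K_\tau|+|\partial_\theta K_\tau|\le Ce^{-c|z_1|^4}\quad\text{uniformly in }(\tau,\theta). \tag{B.4}
$$

On $\mathcal O$, the chain rule gives $\nabla\bar g_\omega=\Xi\Sigma^{-1}\nabla g_\omega=g_\omega^\flat$, evaluated at $S^{-1}(s)$. As $s$ approaches a point outside $\mathcal O$, we have $|S^{-1}(s)|\to\infty$. Hence $\bar g_\omega$ and $\bar g_\omega^\flat$ are bounded and continuous on $\mathbb R^J$.

Finally, take any line segment and apply the fundamental theorem of calculus on each component of its intersection with $\mathcal O$. Since $\bar g_\omega$ vanishes off $\mathcal O$, its increment along the segment equals the line integral of $\bar g_\omega^\flat$. Thus $\nabla\bar g_\omega=\bar g_\omega^\flat$ everywhere. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 4.1

We treat together a root $\theta$ with $t\ge t_0$ and a direction $\dot\theta$ with $\dot M\dot\theta=0$. We repeatedly use the fact that an entire Laplace transform vanishing on a real cube is identically zero.

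**Step 1: the matrix $B$.** Let $v$ be a column of $B-B_0$ or of $\dot B$, and put $\bar\Phi=\int\Phi\chi\,dw_1$. Equation (4) implies $v'\nabla_{x_1}\bar\Phi=0$ for $z_0\in\mathcal B_0$ and all $x_1$.

The nonnegative function $(-1)^J\partial_{x_{1,1}}\cdots\partial_{x_{1,J}}\bar\Phi$ is then constant in direction $v$. Its integral over $x_1$ is $\Pr(s\in\mathcal O\mid z_0)$, which lies in $(0,1]$ by full support. Hence $v=0$. From now on, $B=B_0$ and $\dot B=0$.

**Step 2: smoothing the taste distribution.** The first block of $M_\tau$ is the distribution
$$
(\mu I_J,A)'\mathcal R_{g_\omega^\flat}-\nabla\mathcal R_{g_\omega}
$$
applied to $b_\xi$. Varying $\xi$ shows that this distribution vanishes on $\mathcal B_0$ at a root. Likewise, its derivative in a null direction $\dot\theta$ vanishes there.

Both statements survive mollification in $x_0$, on a smaller ball. Mollifying $\Phi$ in $x_0$ is the same as mollifying $F$. We may therefore assume that $F$ has a smooth density $\varphi$, positive by full support, and that the statements hold pointwise near the center of $\mathcal B_0$.

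Fix $w_0$ at its central value, absorb $A_0w_0$ into $\varphi$, and write $x$ for $x_0$. With $S^0$ denoting the true map $S$, the intercepts of DMs with $s\in\mathcal O$ have subdensity
$$
\nu(x,a)=\varphi\bigl(S^0(a)-\mu_0x\bigr)\det\nabla S^0(a).
$$
By Lemma 2.1(ii), $c\ell\le\nu\le C\ell$, and every derivative of $\nu$ is $O(\ell)$. In particular, $\nu$ is a Schwartz function of $a$.

**Step 3: a transport equation.** Let $\kappa=t/t_0\ge1$. At the candidate parameter, the true scaled payoff is $y/\kappa$. The integration by parts in Appendix B.1 therefore gives
$$
\mathcal R_g=\int\mathbb E\,k_g\bigl(\kappa(a-L)\bigr)\,\nu(x,a)\,da .
$$

We can write $L_j=\ln E_j-\ln E_0$, with independent standard exponentials $E_j$. Let $U$ be an independent positive stable variable with Laplace transform $\exp(-u^{1/\kappa})$. Then $E_j^\kappa$ and $E_j/U$ have the same law. It follows that $\kappa L$ is distributed as $L+\tilde L$ for an independent vector $\tilde L$; this is the decomposition of Cardell (1997).

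By (B.2), $\mathcal R_g=\int g\,n_\kappa\,da$, where $n_\kappa$ is the subdensity of $\kappa a-\tilde L$. Its Fourier transform is
$$
\mathcal Fn_\kappa(\omega)=\mathcal F\nu(\kappa\omega)\,\Psi(\kappa\omega)/\Psi(\omega). \tag{C.1}
$$
The ratio is a characteristic function, and $\nabla\ln\Psi$ grows at most logarithmically. Thus $n_\kappa$ and each of its derivatives in $(x,a)$ are bounded and continuously differentiable in $\kappa\ge1$, in the supremum norm.

Write $\nabla_s:=\Xi\Sigma^{-1}\nabla_a$ and $\psi_\kappa:=n_\kappa/\det\nabla S$, both evaluated at the candidate $t$. Integration by parts gives
$$
\nabla_x\mathcal R_{g_\omega}-\mu\mathcal R_{g_\omega^\flat}=\int h_\omega T_\kappa\,da,
$$
where, with the divergence taken row by row,
$$
\begin{aligned}
T_\kappa&=D^2\nabla_xn_\kappa-2\mu n_\kappa\Xi\operatorname{adj}(\Sigma)\nabla D+\mu\operatorname{div}\bigl(n_\kappa D\,\Xi\operatorname{adj}(\Sigma)\bigr)\\
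&=D^2\det(\nabla S)\,(\nabla_x+\mu\nabla_s)\psi_\kappa .
\end{aligned} \tag{C.2}
$$
The second equality follows by replacing $h_\omega$ with compactly supported test functions and integrating by parts in the variable $s=S(a)$.

The first expression and its parameter derivatives are bounded. Varying $\omega$ therefore shows that $T_\kappa=0$ at a root. It also shows that the derivative of $T_\kappa$ vanishes in a null direction with $\dot t\ge0$.

**Step 4: solutions are bounded.** Suppose $(\nabla_x+\mu\nabla_s)\psi$ is bounded for $x$ near its central value $x^*$. We claim that $\psi(x^*,\cdot)$ is bounded.

Use the coordinate $q=\Lambda(a)$, and let $\bar q$ be the center of $\Delta$. Consider the path
$$
q_u=(1-u)q+u\bar q,\qquad x_u=x^*+\frac{S(q_u)-S(q)}{\mu},\qquad 0\le u\le\bar u .
$$
By Lemma 2.1(ii), a single small $\bar u>0$ keeps $x_u$ near $x^*$ for every $q$. Along the path,
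$$
\frac{d\psi}{du}=\frac1\mu\Bigl(\frac{dS(q_u)}{du}\Bigr)'(\nabla_x+\mu\nabla_s)\psi
$$
is uniformly bounded. The endpoints $q_{\bar u}$ lie in a compact subset of the interior of $\Delta$. This proves the claim.

**Step 5: no root has $t>t_0$.** At such a root, Steps 3 and 4 and Lemma 2.1(ii) give $n_\kappa(x^*,\cdot)\le C\ell$. Now
$$
\int e^{-\alpha a_1}\ell(a)\,da=\frac{\pi\alpha}{\sin\pi\alpha}\qquad(0<\alpha<1), \tag{C.3}
$$
and the integral diverges at $\alpha=1$. Hence $\int e^{-a_1/\kappa}n_\kappa\,da$ is finite. By the definition of $n_\kappa$, however, it equals
$$
\mathbb Ee^{\tilde L_1/\kappa}\int e^{-a_1}\nu\,da ,
$$
which is infinite because $\nu\ge c\ell$. Thus $t=t_0$.

**Step 6: no null direction has $\dot t\ne0$.** Otherwise, rescale $\dot\theta$ so that $\dot t=t_0$. Let dots denote derivatives along this direction at $\kappa=1$.

The function $\psi_1=\varphi(S^0-\mu_0x)$ solves the true transport equation. Differentiating (C.2) therefore gives
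$$
(\nabla_x+\mu_0\nabla_s)\dot\psi=-\bigl[\partial_\kappa(\mu\nabla_s)\bigr]\psi_1 .
$$
In the coordinate $q$, both $\psi_1$ and the coefficients of $\nabla_s$ are smooth on the closed simplex, so the right side is bounded. By Step 4, $\dot\psi(x^*,\cdot)$ is bounded. Since $\partial_\kappa\ln\det\nabla S$ is also bounded, $|\dot n|\le C\ell$ at $x^*$. Equation (C.3) then gives
$$
\int e^{-\alpha a_1}\dot n\,da=O\bigl((1-\alpha)^{-1}\bigr)\qquad\text{as }\alpha\uparrow1 .
$$

Let $\mathcal M(\alpha):=\int e^{-\alpha a_1}\nu\,da$. Differentiating (C.1) gives
$$
\int e^{-\alpha a_1}\dot n\,da=\alpha\mathcal M'(\alpha)+(1-\pi\alpha\cot\pi\alpha)\,\mathcal M(\alpha).
$$
This holds first for imaginary $\alpha$, and then for $|\operatorname{Re}\alpha|<1$ by analytic continuation.

On $[0,1)$, the function $\mathcal M$ is convex, so $\mathcal M'$ is bounded below. As $\alpha\uparrow1$, both $\mathcal M(\alpha)$ and $1-\pi\alpha\cot\pi\alpha$ exceed $c/(1-\alpha)$. The right side thus grows at least like $(1-\alpha)^{-2}$, a contradiction.

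**Step 7: the parameters $\mu$ and $A$.** With $(t,B)$ fixed at the truth, $M$ is affine in $(\mu,A)$. Let $v$ be a column of $(\mu I_J,A)-(\mu_0I_J,A_0)$ or of $(\dot\mu I_J,\dot A)$. Step 2 gives
$$
0=v'\mathcal R_{g_\omega^\flat}=-\int h_\omega D^2\det(\nabla S^0)\;v'\nabla\varphi\bigl(S^0(a)-\mu_0x^*\bigr)\,da
$$
for every $\omega$. Hence $v'\nabla\varphi=0$ on a translate of $\mathcal O$ that does not depend on the mollifier. Letting the mollifier shrink shows that $v'\nabla F$ vanishes on an open set. Assumption 2.3 gives $v=0$. ∎

### C.2 Proof of Theorem 4.1

**Step 1: the density estimates.** On the support of $b$, standard kernel bounds (Newey and McFadden, 1994, Section 8.3) give a uniform bias of order $N^{-(d_0+1)/(2d_0+1)}=o(N^{-1/2})$ for $\hat f_0$. Its uniform error is of order $(N^{-(d_0+1)/(2d_0+1)}\ln N)^{1/2}$, and hence is $o_p(N^{-1/4})$.

Let $\eta_N=(\ln N)^{-2}$. Fourier inversion gives
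$$
\|\hat f_1-f_1\|_{\eta_N}\le C\sum_{l\le d_1+3}\int\bigl|\partial^l\mathcal F(\hat f_1-f_1)(\omega)\bigr|\,e^{\eta_N|\omega|}\,d\omega ,
$$
where the sum runs over all derivatives of the indicated orders.

The stochastic part of the integrand is supported on $|\omega|\le C/\eta_N$ and has mean $O(N^{-1/2})$. Assumption 2.2(ii) and a contour shift give $|\partial^l\mathcal Ff_1|\le Ce^{-\eta_0|\omega|/2}$. The bias in this norm is therefore $O(e^{-c\ln^2N})$, and
$$
\|\hat f_1-f_1\|_{\eta_N}=O_p\bigl(N^{-1/2}(\ln N)^{2d_1}\bigr).
$$

**Step 2: the weights.** Apply (B.3) to $f_1$ and to $\hat f_1-f_1$, and then apply (B.1) with $\eta=c\eta_N$. Since $\exp(C\ln^4(2/\eta_N))=N^{o(1)}$, we obtain, uniformly in $(\tau,\theta)$,
$$
|\hat K-K|+|\partial_\theta\hat K-\partial_\theta K|\le r_Ne^{-c|z_1|^4},\qquad r_N=O_p(N^{-1/2+o(1)}).
$$

On the trimming ball, $f_1\ge N^{-o(1)}$. Outside it, both the supremum and the integral of $e^{-c|z_1|^4}/f_1$ vanish faster than any power of $N$.

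Let $\varpi=K/(f_0f_1)$, and let $\hat\varpi$ be its trimmed estimate in $\hat M$. These bounds and (B.4) show that $\hat\varpi\to\varpi$ and $\partial_\theta\hat\varpi\to\partial_\theta\varpi$ in probability, uniformly in $(z,\tau,\theta)$. The limits are bounded and continuous. The uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4) now gives uniform convergence of $\hat M$ to $M$ and of $\partial_\theta\hat M$ to $\partial_\theta M$.

**Step 3: expansion at $\theta_0$.** Conditional on $I_1$, the centered average of $\mathbf 1\{Y=0\}(\hat\varpi-\varpi)$ has second moment $o_p(N^{-1})$. By Proposition 3.1,
$$
\hat M(\theta_0)=\frac1n\sum_{i\in I_2}\mathbf 1\{Y_i=0\}\varpi(Z_i)+\int\hat\varpi\,\Phi f_0f_1\,dz+o_p(N^{-1/2}).
$$
Expand the reciprocals in $\hat\varpi$. Trimming and all products of two estimation errors contribute $o_p(N^{-1/2})$. Up to this order, the integral equals
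$$
\int(\hat K-K)\Phi\,dz-\int\phi_0\,(\hat f_0-f_0)\,dz_0-\int\phi_1\,(\hat f_1-f_1)\,dz_1, \tag{C.4}
$$
where $\phi_k(z_k):=\mathbb E[\mathbf 1\{Y=0\}\varpi(Z)\mid Z_k=z_k]$ for $k=0,1$.

Only the first block of $K$ depends on the prior. Let $\hat g_\omega$ and $\hat g_\omega^\flat$ be the estimated versions of (3). Their components belong to $\mathcal G$, so Lemma 3.1 expresses this block of the first term in (C.4) as
$$
\int\mathbb E\Bigl[\mathbf 1\{s\in\mathcal O\}\bigl\{\nabla b_\xi\,(\hat g_\omega-g_\omega)+b_\xi\,(\mu_0I_J,A_0)'(\hat g_\omega^\flat-g_\omega^\flat)\bigr\}\Bigm|z_0\Bigr]dz_0 .
$$
Here the functions are evaluated at the real point $S^{-1}(s)$.

At real points, derivatives of $H$ of orders one to three are integrals of uniformly bounded, uniformly Lipschitz functions of $z_1$ against $f_1$. Linearizing the polynomials in (3) thus turns the last display into
$$
\int\phi_2\,(\hat f_1-f_1)\,dz_1+O_p\bigl(\|\hat f_1-f_1\|_{L^1}^2\bigr)
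$$
for a bounded continuous function $\phi_2$. We give $\phi_2$ a zero second block. The remainder is $o_p(N^{-1/2})$.

Each $\phi_k$ is bounded and continuous, so its convolution with the relevant kernel converges to it in mean square. The smoothing biases are $o(N^{-1/2})$. Each linear term may therefore be replaced by a centered sample average over $I_1$. With
$$
U_1:=\phi_2(Z_1)-\phi_0(Z_0)-\phi_1(Z_1),\qquad U_2:=\mathbf 1\{Y=0\}\varpi(Z),
$$
we obtain
$$
\hat M(\theta_0)=\frac1n\sum_{i\in I_1}(U_{1,i}-\mathbb EU_1)+\frac1n\sum_{i\in I_2}U_{2,i}+o_p(N^{-1/2}).
$$
In particular, $\|\hat M(\theta_0)\|=O_p(N^{-1/2})$.

**Step 4: the estimator.** With probability approaching one, $\theta_0$ is feasible in the first step, so $\tilde t_N\ge t_0$. Uniform convergence, compactness, and Proposition 4.1(i) give $\tilde\theta_N\xrightarrow{p}\theta_0$.

Uniformly on shrinking neighborhoods of $\theta_0$,
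$$
\hat M(\theta)=\hat M(\theta_0)+\dot M(\theta-\theta_0)+o_p(|\theta-\theta_0|).
$$
Since $\dot M$ is injective, $\tilde\theta_N-\theta_0=O_p(N^{-1/3})$. Thus $\theta_0$ is feasible in the second step with probability approaching one, which gives $\hat\theta_N-\theta_0=O_p(N^{-1/2})$.

The second-step minimizer is consequently interior with probability approaching one. Its first-order condition yields
$$
\hat\theta_N-\theta_0=-(\dot M^*\dot M)^{-1}\dot M^*\hat M(\theta_0)+o_p(N^{-1/2}),
$$
where $\dot M^*$ is the adjoint. The central limit theorem proves asymptotic normality, with
$$
\Omega=2(\dot M^*\dot M)^{-1}\bigl[\operatorname{Var}(\dot M^*U_1)+\operatorname{Var}(\dot M^*U_2)\bigr](\dot M^*\dot M)^{-1}. \tag{C.5}
$$

**Step 5: positive definiteness.** Suppose $v'\Omega v=0$, and set
$$
K^v(z;\theta):=\bigl\langle\dot M(\dot M^*\dot M)^{-1}v,\ K(z;\theta)\bigr\rangle .
$$
The corresponding projection of $U_2$ has mean and variance zero. Full support gives $\Phi>0$, so $K^v(\cdot;\theta_0)=0$.

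Let $\Phi_\theta$ be the outside CCP under $(\theta,F)$. For $\theta$ near $\theta_0$, Proposition 3.1 applied to that structure gives
$$
\int\bigl[K^v(z;\theta)-K^v(z;\theta_0)\bigr]\Phi_\theta(z)\,dz=0 .
$$
Take difference quotients, using (B.4) and $\Phi_\theta\to\Phi$. This gives $\int\partial_\theta K^v(z;\theta_0)\Phi\,dz=0$. The left side equals $v$, so $v=0$. ∎

## Appendix D. Proof of Theorem 5.1

For part (i), rescale payoffs so that $\lambda=1$, and translate the support of $X_0$ to $[0,\bar x]$. Let the uncertain payoffs be $y_1<\cdots<y_m$, with probabilities $\pi_k>0$, and put $r_k=e^{y_k}$.

Let $P_k(v)$ be the probability of choosing alternative $1$ in state $k$ at known payoff $v$. It is continuous, zero for $v\le v_L$, and one for $v\ge v_H$. Absorb the covariate density into $\psi$, and write $\psi_k(x)$ for the result in state $k$. A taste-free moment is then a solution of
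$$
I(\varepsilon):=\sum_{k=1}^m\int_0^{\bar x}\psi_k(x)P_k(x+\varepsilon)\,dx=0\qquad\text{for all }\varepsilon\in\mathbb R. \tag{D.1}
$$

**The algebraic form of the CCPs.** On $(v_L,v_H)$, the first-order condition gives $P_k=wr_k/(1+wr_k)$, where $w>0$ solves
$$
e^v=R(w):=\frac1{T(w)}-w,\qquad T(w):=\sum_k\frac{\pi_k}{w+1/r_k}.
$$
The function $T$ has one simple zero between each pair of consecutive points $-1/r_k$. These zeros are the poles of $R$, which is a rational function of degree $m-1$.

At $w=-1/r_k$, we have $R=1/r_k$ and $R'=1/\pi_k-1>0$. At all other real points that are not poles,
$$
R'(w)=\operatorname{Var}\bigl((w+1/r)^{-1}\bigr)/T(w)^2>0 .
$$
Near infinity, $R(w)=\mathbb E[1/r]-\operatorname{Var}(1/r)/w+O(w^{-2})$.

Hence $R$ restricts to an $(m-1)$-fold covering of the circle $\mathbb R\cup\{\infty\}$ by itself. This accounts for all preimages of the circle, so no critical value of $R$ lies on it. It also shows that each $P_k$ is smooth on the closed interval $[v_L,v_H]$.

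**Existence when $\bar x\ge v_H-v_L$.** Take
$$
\psi_1(x)=P_2'(v_H-x),\qquad \psi_2(x)=-P_1'(v_H-x),
$$
and set the remaining $\psi_k$ to zero. These two functions are bounded, nonzero, and supported in $[0,\bar x]$. Since $P_k=P_k'*\mathbf 1_{[0,\infty)}$,
$$
I(\varepsilon)=(P_2'*P_1-P_1'*P_2)(v_H+\varepsilon)=0 .
$$

**Nonexistence when $\bar x<v_H-v_L$.** Choose a small $\eta>0$ such that $e^v$ is not a critical value of $R$ whenever $\operatorname{dist}(\operatorname{Im}v,\pi\mathbb Z)<\eta$ or $|\operatorname{Re}v|>1/\eta$.

Each arc of $R^{-1}((0,\infty))$ defines a meromorphic branch $w(v)$ on $|\operatorname{Im}v|<\eta$. Substituting it into (D.1) defines a branch of $I$. This branch is holomorphic for $0<|\operatorname{Im}\varepsilon|<\eta$, because the only pole of $P_k$ is at the real point $w=-1/r_k$.

The branch containing $w>0$ is also holomorphic across the nonempty interval $(v_L,v_H-\bar x)$. It vanishes there by (D.1), and hence vanishes identically.

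Now move $\varepsilon$ around a rectangle with horizontal sides $\operatorname{Im}\varepsilon=\eta/2$ and $\operatorname{Im}\varepsilon=\pi-\eta/2$, and with sufficiently distant vertical sides. Along the segment $\varepsilon+[0,\bar x]$, the value $e^v$ is never real and never critical. The branch of $w$ over this segment, and with it $I$, can therefore be continued around the rectangle.

During one circuit, $e^\varepsilon$ makes one turn in an annular neighborhood of the circle $\mathbb R\cup\{\infty\}$. Each circuit thus carries $w$ to the next arc, and repeated circuits reach every arc. Consequently, every branch of $I$ vanishes just above the real axis. By conjugation, it also vanishes just below.

Each point $-1/r_k$ lies on one of the arcs, since $R(-1/r_k)>0$. On that branch, $P_k$ has a simple pole at $v=-y_k$, with residue $c_k\ne0$. The Sokhotski–Plemelj formula for the jump of $I$ across the real axis gives
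$$
\sum_{k:\ -1/r_k\text{ lies on the arc}}c_k\,\psi_k(-y_k-\varepsilon)=0\qquad\text{for almost every }\varepsilon .
$$

Consecutive points $-1/r_k$ are separated by poles of $R$. The sum therefore has at most one term, except that $k=1$ and $k=m$ may occur together. Those two terms have disjoint supports because $y_m-y_1>v_H-v_L>\bar x$. Hence every $\psi_k$ is zero, which proves part (i).

**Zero information.** Let $F_0$ be the law of $\varepsilon_0$. Fix a direction $\dot\theta$ in the parameter $(\gamma,\lambda)$. Consider the submodels
$$
\bigl(\theta_0+u\dot\theta,\ (1+u\varphi)\,dF_0\bigr),
$$
where $\varphi$ is bounded and has mean zero.

The functions $P_k$ are locally Lipschitz in the parameter, uniformly in $v$, and smooth away from $v_L$ and $v_H$. Because $F_0$ has a positive density, the observed CCPs are continuously differentiable in $u$ and bounded away from zero and one. The Fisher information of the submodel is thus at most
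$$
C\,\mathbb E\bigl[(\dot\Phi_1+\mathcal A\varphi)^2\bigr],\qquad \mathcal A\varphi(x,k):=\int P_k(x+\varepsilon)\varphi(\varepsilon)\,dF_0(\varepsilon),
$$
where $\dot\Phi_1$ is the derivative of the inside CCP in direction $\dot\theta$.

Suppose $\psi$ is orthogonal to the range of $\mathcal A$. The corresponding function $I$ is then constant $F_0$-almost everywhere. It is continuous and vanishes for sufficiently negative $\varepsilon$, so it vanishes everywhere. Part (i) gives $\psi=0$.

The range of $\mathcal A$ is therefore dense in the square-integrable functions of the covariates. Choosing $\mathcal A\varphi$ close to $-\dot\Phi_1$ makes the information arbitrarily small, which proves part (ii). ∎
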